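# A DICHOTOMY FOR DATA-DRIVEN MULTISTAGE OPTIMIZATION WITH INDEPENDENT STAGES AND FINITE ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multisample average approximation solves a multistage problem by recombining observations from independent stages. We study it over all measurable policies, with each decision observing a prescribed set of stages. Costs are bounded, and the numbers of stages, decisions and actions are fixed. Suppose the stages can be ranked so that, whenever two decisions have incomparable information, the stages they share precede those that only one of them sees. Then $N$ observations per stage suffice to estimate the optimal value, learn a policy and bound an optimality gap with error $N^{-1/2}$, up to logarithms. If no such ranking exists and the number of actions exceeds a universal constant, every procedure for each task has worst-case error at least $N^{-1/4}$, up to logarithms. Perfect recall and one-step delayed sharing fall in the first case. Over long enough horizons, a memory of two stages and two-step delayed sharing fall in the second.

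## 1 INTRODUCTION

In a multistage stochastic optimization problem, each decision responds to part of the randomness in the system. A planner may use the entire past or only recent observations, and several agents may hear each other's observations with a delay. The list of who sees what is called the information structure. When the distributions are unknown, both the policy and the assessment of its quality must come from data.

For independent stages, Yan and Lam (2024) propose multisample average approximation (MSAA), which optimizes against the product of the empirical marginals. They also bound optimality gaps by adapting the single replication procedure of Bayraksan and Morton (2006). Their analysis uses a uniform law of large numbers over a compact family of policies, and they suggest extending it to spaces of decision rules. For all measurable rules such a law fails in general, because a rule can recognize the sample points. We ask when root-$N$ solution and inference nevertheless remain possible.

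Earlier answers concern particular structures. When information is nested, dynamic programming gives sample size bounds and central limit theorems under regularity conditions (Shapiro 2006; Milz and Shapiro 2025). When each decision sees one stage, the problem is a dense constraint satisfaction problem, or free game (Alon et al. 2003; Aaronson, Impagliazzo, and Moshkovitz 2014). There the optimal sample size $O(\varepsilon^{-2})$ was recently obtained by Bender and Krauthgamer (2026) for Max-Cut and by Bei and Wu (2026) for fixed arity and alphabet. For overlapping information, the closest results we know are the hypergraph testing bounds of Karpinski and Markó (2015), which are towers of exponentials.

We classify all information structures, assuming independent stages, bounded costs and finite action sets. Call a structure *orderable* if some ranking of the stages puts shared information before unshared information for every pair of incomparable decisions.

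- For every orderable structure, MSAA estimates the optimal value at rate $N^{-1/2}$ up to logarithms. It yields a policy and a finite-sample gap bound of the same accuracy (Theorem 3). No smoothness or dimension assumption is needed.
- For every other structure, once the number of actions exceeds a universal constant, no method has worst-case error below $N^{-1/4}$, up to logarithms, for any of these tasks (Theorem 6).

Thus no worst-case exponent lies strictly between $1/4$ and $1/2$, and $1/4$ is attained (Corollary 5). The constants and logarithmic powers in our upper bounds depend on the numbers of stages, decisions and actions. We make no claim about computational efficiency, and we do not determine the exponent of every non-orderable structure.

The upper bound replaces one marginal at a time. The ranking arranges the decisions that see this stage into layers, which can be removed in turn with only a logarithmic loss in metric entropy. The lower bound shows that any violation of the ranking lets one decision store nearly $\varepsilon^{-4}$ bits, each of which the other decisions can retrieve at cost scale $\varepsilon$. It draws on the use of probabilistically checkable proofs in free games (Aaronson, Impagliazzo, and Moshkovitz 2014) and of codes to force overfitting (Feldman 2016).

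Section 2 gives the model, the criterion and examples. Section 3 collects the tools. Sections 4 and 5 prove the two halves of the dichotomy.

## 2 MULTISTAGE OPTIMIZATION UNDER GENERAL INFORMATION STRUCTURES

Let $\xi^{(1)},\ldots,\xi^{(c)}$ be independent, with unknown laws $F_1,\ldots,F_c$ on standard Borel spaces. We call each index in $[c]=\{1,\ldots,c\}$ a stage. There are $d$ decisions, each with $K$ actions. Decision $j$ observes the stages in $I_j\subseteq[c]$, and $\mathcal I=(I_1,\ldots,I_d)$ is the *information structure*. Nonanticipativity is expressed by leaving future stages out of $I_j$.

A policy $A=(A_1,\ldots,A_d)$ consists of arbitrary measurable rules $A_j(\xi^{(I_j)})\in[K]$. For a known measurable cost $h$ with values in $[0,1]$, define

$$\mu(A)=\mathbb E\,h\big(A_1(\xi^{(I_1)}),\ldots,A_d(\xi^{(I_d)});\xi\big),\qquad \mu^*=\inf_A\mu(A),\qquad G(A)=\mu(A)-\mu^*.$$

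We observe $N\ge2$ independent draws from each $F_k$, independently across stages, with empirical law $\hat F_k$. Let $\mu_N(A)$ be the expected cost under $\hat F_1\times\cdots\times\hat F_c$. This is a multisample U-statistic for each $A$. The MSAA value is $\mu_N^*=\min_A\mu_N(A)$.

Two sets are *incomparable* if neither contains the other.

**Definition 1** (Orderable Structures) Write $z\prec y$ if there are incomparable $I,J\in\mathcal I$ with $z\in I\cap J$ and $y\in I\setminus J$. The structure is *orderable* if some ranking of the stages places $z$ before $y$ whenever $z\prec y$.

The ranking need not follow time. Deleting stages or decisions preserves orderability. The property can be checked on pairs of stages.

**Lemma 1** (Two-Stage Obstruction) A structure is non-orderable if and only if $z\prec y$ and $y\prec z$ for some stages $y,z$.

*Proof.* Such a pair clearly rules out a ranking. Suppose there is no such pair. We show that $\prec$ is transitive, so that any linear extension is a valid ranking.

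Let $z\prec y$ through $(I,J)$ and $y\prec v$ through $(I',J')$. Since $y\not\prec z$, the stage $z$ lies in both or neither of $I',J'$. If it lies in both, then $z\prec v$. Otherwise $y\in I\cap I'$ and $z\in I\setminus I'$, so $y\not\prec z$ forces $I'\subseteq I$. Hence $v\in I$. If $v\in J$, then $v\prec y$, which is excluded. So $v\in I\setminus J$ and $z\prec v$. □

**Example 1** (Perfect Recall and Resets) If the information sets are nested, the relation $\prec$ is empty. The same holds if any two sets are nested or disjoint. This covers memoryless policies and policies that erase their memory at fixed dates.

**Example 2** (Finite Memory) Suppose each decision uses the last $m\ge2$ observations, and the horizon includes the windows $\{1,\ldots,m\}$, $\{2,\ldots,m+1\}$ and $\{3,\ldots,m+2\}$. The first two give $2\prec m+1$, and the last two give $m+1\prec2$. The structure is non-orderable.

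**Example 3** (Delayed Sharing) Two or more stores face independent demands in each period, and each store-period pair is a stage. In period $t$, a store knows its own demands through $t$ and the other stores' demands through $t-\Delta$.

If $\Delta=1$, ranking by time works. If $\Delta\ge2$ and there are at least $\Delta+1$ periods, compare store 1 in period $\Delta$ with store 2 in period $\Delta+1$. Their sets are incomparable. Both know store 1's first demand, and only one knows store 2's first demand. Exchanging the stores gives the reverse relation, so the structure is non-orderable. The same threshold appears in control theory, where a separation conjecture of Witsenhausen (1971) holds for one-step delay and fails for longer delays (Varaiya and Walrand 1978).

All optimizations below can be restricted to countable families of rules. Indeed, rules built from a countable generating algebra approximate every rule in probability under every law. This gives the measurability we need. By selecting the first near-optimal rule in such a family, we may also optimize separately for each value of a stage that all the decisions being optimized observe.

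## 3 BACKGROUND ON ENTROPY AND LOCAL VERIFICATION

The letter $C$ denotes a constant that may change between occurrences. The notation $\tilde O$ hides a factor $C\log^C N$, or $C\log^C(2/\delta)$ at accuracy $\delta$. In Section 4 these constants depend only on $c,d,K$. In Section 5 all constants are universal.

### 3.1 Small Function Classes

**Definition 2** (Small Classes) A class of $[0,1]$-valued functions is *small* if, for every probability measure $Q$ and $\delta\in(0,1)$, it has a $\delta$-cover in $L^2(Q)$ of logarithmic size $\tilde O(\delta^{-2})$, with constants independent of $Q$.

We use symmetrization, Dudley's entropy bound and Sudakov's minoration in their standard forms (Ledoux and Talagrand 1991). The first two, together with the Efron–Stein inequality, show that a small class satisfies

$$\Big(\mathbb E\sup_f\Big|\int f\,d(\hat F-F)\Big|^2\Big)^{1/2}=\tilde O(N^{-1/2}),\tag{1}$$

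where $\hat F$ is the empirical law of $N$ draws from any $F$.

**Lemma 2** (Averaging) Let $\mathcal F_u$ be measurably indexed small classes with common constants, and let $P$ be a probability measure. The class of functions $\int f_u\,dP(u)$ with $f_u\in\mathcal F_u$ is small.

*Proof.* Fix points $y_1,\ldots,y_M$ and independent standard Gaussians $\gamma_i$. Dudley's bound, truncated at $M^{-1/2}$, gives

$$\mathbb E\sup_f M^{-1/2}\sum_{i=1}^M\gamma_if(y_i)\le C\log^C(2M)$$

for each $\mathcal F_u$. Moving the supremum inside the integral gives the same bound for the averaged class.

Suppose $m\ge2$ averaged functions are $\delta$-separated in $L^2(Q)$. By Hoeffding's inequality and a union bound, they are $\delta/2$-separated in the empirical norm of some $M=\lceil C\delta^{-4}\log m\rceil$ points. Sudakov's minoration gives

$$\delta\sqrt{\log m}\le C\log^C(2M).$$

If $\log m\le\delta^{-4}$, this yields $\log m=\tilde O(\delta^{-2})$. Otherwise it yields $(\log m)^{1/4}\le C\log^C(C\log^2m)$, so $m$ is bounded by a constant. □

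### 3.2 Signings, Codes and Proofs of Proximity

The lower bound uses four published results. Distances between strings are relative Hamming distances.

**(F1)** For any $2n$ linear forms in $n$ variables with coefficients in $[-1,1]$, some vector in $\{\pm1\}^n$ makes every form at most $C\sqrt n$ in absolute value (Spencer 1985).

**(F2)** There are codes $\mathrm{Enc}:\{\pm1\}^m\to\{\pm1\}^{\ell}$ with $\ell=O(m)$, distance bounded below by a positive constant, and encoding circuits of size $O(m)$ (Spielman 1996). We may assume that each codeword begins with its message.

**(F3)** For each satisfiable Boolean circuit of size $s$, there is a list of at most $Cs\log^C s$ constraints on its input bits and some auxiliary bits. Each constraint involves a universal number $q_0$ of bits. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates a fraction $\rho$ of them, its input part is within $C\rho$ of an accepted input. This is the assignment tester of Dinur (2007, Section 9), built on Ben-Sasson and Sudan (2008), with its alphabet written in binary.

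**(F4)** There are universal $q_1$ and $\kappa>0$ such that every finite set carries $q_1$ permutations with the following property. For any subset $R$ of at most half the elements, at least $\kappa|R|$ pairs $(z,\pi)$ have $z\in R$ and $\pi(z)\notin R$. This is the existence of bounded-degree expanders (Hoory, Linial, and Wigderson 2006).

## 4 SOLUTIONS AND GAP BOUNDS FOR ORDERABLE STRUCTURES

**Theorem 3** (Near Root-$N$ Guarantees) Let $\mathcal I$ be orderable. The following hold uniformly over all measurable costs in $[0,1]$ and all marginals, with constants depending only on $c,d,K$.

(a) The MSAA value satisfies $(\mathbb E|\mu_N^*-\mu^*|^2)^{1/2}=\tilde O(N^{-1/2})$.

(b) Algorithm 1 below returns a policy $\hat A$ with $\mathbb E\,G(\hat A)=\tilde O(N^{-1/2})$.

(c) Fix a candidate policy $A^\circ$ and $\alpha\in(0,1)$. Put $t_\alpha=\sqrt{2\log(1/\alpha)/N}$ and $U=\mu_N(A^\circ)-\mu_N^*+t_\alpha$. Then

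$$\mathbb P(G(A^\circ)\le U)\ge1-\alpha,\qquad \mathbb E|U-G(A^\circ)|\le t_\alpha+\tilde O(N^{-1/2}).$$

### 4.1 Entropy of the Partially Optimized Cost

Fix a stage $k$. Call a decision *inner* if it observes $k$, and *outer* otherwise. Let $\mathcal B$ and $\mathcal A$ list the inner and outer information sets, with $k$ deleted. Write $y$ for the value of stage $k$, and $x$ for the values of the remaining stages $S$. Under any product law on $x$, define

$$\Phi_y(a)=\inf_b\mathbb E_x\,h_y(a(x),b(x);x),\tag{2}$$

where $a$ and $b$ are the outer and inner rules, and $h_y$ is the cost at $y$. If stage $k$ has law $F$, the optimal value is $\inf_a\int\Phi_y(a)\,dF(y)$. We therefore need uniform convergence only for the functions $y\mapsto\Phi_y(a)$.

Split $S$ into the stages $E$ ranked before $k$ and the stages $L$ ranked after $k$. Three properties hold.

(i) $\mathcal B$ is orderable.

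(ii) If $I,J\in\mathcal B$ and $I\setminus J$ meets $E$, then $J\subseteq I$.

(iii) If $I\in\mathcal A$, $J\in\mathcal B$ and $I\cap J$ meets $L$, then $I\subseteq J$.

Property (i) is inherited. A failure of (ii) would give $k\prec z$ for some $z\in E$. A failure of (iii) would give $z\prec k$ for some $z\in L$.

**Lemma 4** (Entropy Bound) Suppose Theorem 3(a) holds for all orderable structures with at most $|S|$ stages. Under (i)–(iii), the class $\{y\mapsto\Phi_y(a)\}_a$ is small. This holds uniformly over product laws on $x$ and measurable families of $[0,1]$-valued costs $h_y$, with any index space for $y$.

*Proof.* We use induction on $|S|+|\mathcal B|$. Properties (i)–(iii) survive the deletion of stages and decisions. If $S$ is empty, the class has at most $K^d$ members.

Suppose some stage is seen by every inner decision. This includes the case $\mathcal B=\emptyset$. Conditioning on that stage expresses (2) as an average of functions from problems with one fewer stage. The induction hypothesis and Lemma 2 finish this case.

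Now suppose no stage is seen by every inner decision. By (ii), the sets $I\cap E$ for $I\in\mathcal B$ form a chain, and its smallest member must be empty. Hence

$$\mathcal B_0=\{I\in\mathcal B:I\cap E=\emptyset\}$$

is nonempty. Let $L_0\subseteq L$ be the union of its sets. By (ii), every other inner set contains $L_0$.

Partition $L_0$ into *blocks*, placing two stages together when they belong to the same members of $\mathcal B_0$. By (iii), an outer set that meets $L_0$ lies within a single block. Write $a_0$ for the rules with such sets, and $a_1$ for the remaining outer rules, which see no stage of $L_0$.

Let $x_0$ denote the stages in $L_0$, and $b_0$ the rules in $\mathcal B_0$. Then

$$\Phi_y(a_0,a_1)=\inf_{b_0}\mathbb E_{x_0}\,\Psi_{(y,\,x_0,\,a_0(x_0),\,b_0(x_0))}(a_1).\tag{3}$$

Here $\Psi$ has the form (2) on $S\setminus L_0$, with fewer inner decisions. Its index includes $x_0$ and the actions already chosen. By induction, the class of functions $\Psi_\cdot(a_1)$ is small. Fix a law $Q$ for $y$ and an accuracy $\delta$.

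*Covering $a_1$.* Give the index of $\Psi$ the product of $Q$, the law of $x_0$, and the uniform law on actions. Take a cover of radius $\delta K^{-d/2}$ with centers in the class. If $a_1'$ represents $a_1$, then for every $a_0$,

$$|\Phi_y(a_0,a_1)-\Phi_y(a_0,a_1')|^2\le\mathbb E_{x_0}\sum_{\text{actions}}|\Psi(a_1)-\Psi(a_1')|^2.$$

The right side has $Q$-mean at most $\delta^2$. The logarithm of the number of representatives is $\tilde O(\delta^{-2})$.

*Covering $a_0$.* Fix a representative $a_1'$. For each $y$ and $a_0$, equation (3) is a problem whose independent stages are the blocks and whose structure is $\mathcal B_0$. This structure is orderable, since it is obtained by keeping one stage from each block.

Draw $M$ auxiliary observations of each block, and let $\hat\Phi_y(a_0)$ be the resulting MSAA value. By the assumed case of Theorem 3(a), some $M=\tilde O(\delta^{-2})$ ensures

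$$\mathbb E\,\|\hat\Phi(a_0)-\Phi(a_0,a_1')\|_{L^2(Q)}^2\le\delta^2\quad\text{for each fixed }a_0.$$

Each rule in $a_0$ sees only one block. So, for a given sample, there are at most $K^{dM}$ different functions $\hat\Phi(a_0)$.

Consider $m$ functions $\Phi(a_0,a_1')$ at pairwise distances greater than $4\delta$. By Markov's inequality and averaging, some sample approximates at least $3m/4$ of them within $2\delta$. Their approximations are distinct, so $m\le\frac43K^{dM}$.

Combining the two steps gives a $5\delta$-cover of logarithmic size $\tilde O(\delta^{-2})$. □

### 4.2 Optimal Value and Optimality Gap

*Proof of Theorem 3(a).* We use induction on $c$. There is no error when $c=0$. Define

$$P_k=\hat F_1\times\cdots\times\hat F_k\times F_{k+1}\times\cdots\times F_c,$$

and let $V_k$ be the optimal value under $P_k$. Thus $V_0=\mu^*$ and $V_c=\mu_N^*$.

The laws $P_k$ and $P_{k-1}$ have the same marginal $Q_k$ on the stages other than $k$. Form (2) using $Q_k$. Then

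$$|V_k-V_{k-1}|\le\Delta_k:=\sup_a\Big|\int\Phi_y(a)\,d(\hat F_k-F_k)(y)\Big|.\tag{4}$$

The law $Q_k$ is independent of $\hat F_k$. Conditionally on $Q_k$, Lemma 4 and (1) give $(\mathbb E\Delta_k^2)^{1/2}=\tilde O(N^{-1/2})$. Summing over $k$ proves the claim. □

*Proof of Theorem 3(c).* Let $A'$ be a fixed $\eta$-optimal policy. Then $U\ge\mu_N(A^\circ)-\mu_N(A')+t_\alpha$. The difference $\mu_N(A^\circ)-\mu_N(A')$ is a multisample U-statistic with kernel in $[-1,1]$ and mean at least $G(A^\circ)-\eta$.

By permuting each sample, we can write this statistic as an average of means of $N$ independent terms. It therefore obeys Hoeffding's bound (Hoeffding 1963, Section 5), which gives

$$\mathbb P(U<G(A^\circ)-\eta)\le e^{-Nt_\alpha^2/2}=\alpha.$$

Letting $\eta\downarrow0$ proves coverage. The accuracy claim follows from (a) and $\mathbb E|\mu_N(A^\circ)-\mu(A^\circ)|\le N^{-1/2}$. □

### 4.3 Extending the MSAA Solution

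An MSAA solution prescribes meaningful actions only at observed values. We extend it one stage at a time.

**Algorithm 1** Stagewise Extension of MSAA

1. If $c=0$, return a minimizer of $h$. If $N\le c$, return any fixed policy. Otherwise split the data into batches $0,\ldots,c$, each with $M=\lfloor N/(c+1)\rfloor$ observations per stage.
2. Form $\hat F_k$, $P_k$ and $Q_k$ from batch 0. Solve MSAA, using a fixed action at unobserved arguments.
3. For $k=c,\ldots,1$:
   - Keep the current rules $a$ that do not observe stage $k$.
   - Obtain $M$ draws from each marginal of $Q_k$. Simulate those for stages $l<k$, and use batch $k$ for stages $l>k$.
   - Define the other rules at each value $y$ by applying this algorithm, with these draws, to the $(c-1)$-stage problem (2).
4. Return the resulting policy.

With a fixed rule for breaking ties, each action is determined by finitely many evaluations of $h$. The output is thus measurable in the observations and the data.

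*Proof of Theorem 3(b).* Let $e_k$ be the gap, under $P_k$, of the policy held just before step $k$. Let $e_0$ be the final gap. We have $e_c=0$.

At step $k$, the retained rules satisfy $\int\Phi_y(a)\,d\hat F_k\le V_k+e_k$. By (4),

$$\int\Phi_y(a)\,dF_k\le V_{k-1}+e_k+2\Delta_k.$$

The inner structure is orderable, and the recursive call uses fresh draws from the marginals of $Q_k$. By induction on $c$, its expected gap is $\tilde O(M^{-1/2})$ for every $y$, conditionally on all earlier steps. Integrating over $y$ gives

$$\mathbb Ee_{k-1}\le\mathbb Ee_k+2\,\mathbb E\Delta_k+\tilde O(M^{-1/2}).$$

Summing over $k$ completes the proof. □

The same method shows that the exponent in the next section cannot be lowered for all non-orderable structures at once.

**Corollary 5** (Two Observations per Decision) If every $|I_j|\le2$, the conclusions of Theorem 3 hold with $\tilde O(N^{-1/4})$ in place of $\tilde O(N^{-1/2})$, whether or not $\mathcal I$ is orderable.

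*Proof.* In (2), every inner set has at most one element, so the inner structure is orderable. Sample $M=\tilde O(\delta^{-2})$ values of each stage in $S$. The resulting MSAA value reads the outer rules at no more than $dM^2$ arguments. The last step of Lemma 4 therefore gives entropy $\tilde O(\delta^{-4})$. Dudley's bound, truncated at $N^{-1/4}$, and the Efron–Stein inequality give $(\mathbb E\Delta_k^2)^{1/2}=\tilde O(N^{-1/4})$. The three proofs above now apply. □

## 5 LOWER BOUNDS FOR NON-ORDERABLE STRUCTURES

**Theorem 6** (Fourth-Root Barrier) There are universal constants $K_0$ and $C$ with the following property. Let $\mathcal I$ be non-orderable, let $K\ge K_0$, and put $\varepsilon_N=N^{-1/4}\log^{-C}N$. For every sufficiently large $N$, there are a cost $h\in[0,1]$, a candidate $A^\circ$ and a family of product laws, all depending on $N$, such that the following hold.

(a) Every estimator $\hat\mu$ has $\mathbb P(|\hat\mu-\mu^*|\ge\varepsilon_N)\ge1/3$ under some law in the family.

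(b) Every data-driven policy $\hat A$ has $\mathbb E\,G(\hat A)\ge\varepsilon_N$ under some law in the family.

(c) Suppose $\mathbb P(G(A^\circ)\le U)\ge1-\alpha$ throughout the family. Then under some law in the family, $A^\circ$ is exactly optimal and $\mathbb P(U\ge\varepsilon_N)\ge1-\alpha-o(1)$.

The procedures may be randomized. Only one marginal varies within the family.

### 5.1 Committing to a String

Let $n$ be a power of two. Let $H$ be the symmetric Walsh–Hadamard matrix with entries $\pm n^{-1/2}$, so that $H^2$ is the identity. We use it to make two decisions agree on a string without sharing an index.

A *writer* observes independent uniform variables $P\in[n]$ and $\omega\in[0,1]$. It chooses two integers in $[-C_0,C_0]$, and $p_1,p_2$ denote these integers plus $\omega$. A *reader* has a uniform index $S\in[n]$ and chooses $b_1,b_2\in\{\pm1\}$. The triple $(S,b_1,b_2)$ is independent of $(P,\omega)$. We say that the reader *opens* the bit $b_1b_2$ at $S$, with penalty

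$$D=\sum_{l=1}^2\Big(p_l^2+\frac{11}{12}-2nH_{SP}\,p_lb_l\Big).$$

Note that $|D|\le C\sqrt n$. The shift $\omega$ is a dither (Schuchman 1964), which makes the rounding error exactly predictable.

**Lemma 7** (Commitment) For a universal $C_0$, the following hold.

(a) Every writer rule determines a string $\tau\in\{\pm1\}^n$ such that every reader has $\mathbb ED\ge\mathbb P(b_1b_2\ne\tau(S))$.

(b) For every $\tau$, there are a writer rule and a reader rule depending only on $S$ with $b_1b_2=\tau(S)$ and $\mathbb ED=0$.

*Proof.* Let $\bar p_l(i)=\mathbb E[p_l\mid P=i]$. Independence and orthogonality give

$$\mathbb ED=\sum_{l=1}^2\Big\{\mathbb E\big(b_l-(H\bar p_l)_S\big)^2+\mathbb E\,\mathrm{Var}(p_l\mid P)-\frac1{12}\Big\}.$$

Since $p_l\in\omega+\mathbb Z$, each conditional variance is at least $\int_{-1/2}^{1/2}u^2\,du=1/12$. Part (a) follows with

$$\tau(s)=\mathrm{sgn}(H\bar p_1)_s\cdot\mathrm{sgn}(H\bar p_2)_s,\qquad\mathrm{sgn}\,0=1.$$

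For (b), fact (F1) gives $\chi\in\{\pm1\}^n$ such that $v_1=H\chi$ and $v_2=H(\chi\tau)$ have uniformly bounded entries. Here $\chi\tau$ is the entrywise product. Let $p_l$ be the point of $\omega+\mathbb Z$ nearest to $v_l(P)$. Then $\bar p_l=v_l$, and the conditional variance is exactly $1/12$. Take $b_1=\chi(S)$ and $b_2=\chi(S)\tau(S)$. □

### 5.2 Retrieving a Bit by Local Checks

A committed string can be opened only at uniformly distributed positions. We put (F3) in this form using the expander replacement of Papadimitriou and Yannakakis (1991). Let $R_1$ and $R_2$ be the first and second quarters of $[n]$.

**Lemma 8** (Local Retrieval) There is a universal $q$ such that, for every large power of two $n$, some $m$ with $n/\log^Cn\le m\le n$ has the following property. For each $i\in[m]$, there are permutations $\pi_{i,1}=\mathrm{id},\pi_{i,2},\ldots,\pi_{i,q}$ of $[n]$ and a check for each $z\in[n]$. Given $t,T\in\{\pm1\}^n$, this check reads only

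$$t(z),\ T(\pi_{i,1}(z)),\ \ldots,\ T(\pi_{i,q}(z)).$$

Let $\mathrm{rej}_i(t,T)$ be the fraction of checks that fail.

(a) For every $v\in\{\pm1\}^m$ there is a $t$ such that, for each $i$, some $T$ has $\mathrm{rej}_i(t,T)=0$ and equals $v_i$ on $R_2$.

(b) For every $t$ there is a $v\in\{\pm1\}^m$ such that, for all $i$ and $T$,

$$\frac4n\sum_{z\in R_2}|T(z)-v_i|\le C_1\,\mathrm{rej}_i(t,T).$$

*Proof.* By (F2), a circuit of size $O(m)$ accepts exactly the strings consisting of a codeword $\mathrm{Enc}(v)$ followed by $\ell$ copies of $v_i$. Apply (F3) to this circuit. Choose $m\ge n/\log^Cn$ so that $\ell$ and the number of constraints are at most $n/(8q_0)$.

Label the positions of $T$ by variables as follows. On $R_1$, cycle through the first $\ell$ input variables, in an order independent of $i$. On $R_2$, cycle through the last $\ell$ input variables. On the remaining half, cycle through the constraints, giving each occurrence $q_0$ consecutive positions labeled by its variables. Leftover positions receive dummy labels.

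The check at $z$ requires three things.

- If $z\in R_1$, then $T(z)=t(z)$.
- If an occurrence of a constraint starts at $z$, then $T$ satisfies it.
- $T(z)=T(\pi(z))$ for the permutations from (F4), applied within each label class.

These checks use the identity, $q_0-1$ cyclic shifts and $q_1$ further permutations. Part (a) follows by taking $t$ to be the repeated codeword on $R_1$.

For (b), let $v$ be the message whose repeated codeword is closest to $t$ on $R_1$. Put $\rho=\mathrm{rej}_i(t,T)$, and give each variable the majority value of $T$ on its label class. By (F4), this changes at most $C\rho n$ positions. The constraints occur equally often up to a factor of two and fill a constant fraction of the positions. So the majority assignment violates at most a fraction $C\rho$ of them.

By (F3), there is a message $v'$ such that $t$ is within $C\rho$ of its repeated codeword on $R_1$, and $T$ is within $C\rho$ of the constant $v_i'$ on $R_2$. If $v'=v$, we are done. Otherwise the code distance and the choice of $v$ force $\rho\ge1/C$, and the inequality holds for large $C_1$. □

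### 5.3 The Hard Problem

Let $r=nm$, and write $\langle\theta,v\rangle=r^{-1}\sum_{s,i}\theta_{si}v_{si}$ for arrays indexed by $[n]\times[m]$.

**Lemma 9** (Embedding) Let $\mathcal I$ be non-orderable and $K\ge K_0$. There are a cost $h\in[0,1]$, product laws indexed by $\theta\in[-1,1]^r$, and a number $\delta\ge1/(C\sqrt n)$ with the following properties.

(a) Every policy $A$ determines $\bar v\in[-1,1]^r$, independent of $\theta$, with $\mu(A)\ge\frac12-\delta\langle\theta,\bar v\rangle$.

(b) For every $v\in\{\pm1\}^r$, some policy has $\mu(A)=\frac12-\delta\langle\theta,v\rangle$ for all $\theta$.

Only one stage depends on $\theta$. It consists of a uniform index $(s,i)$ and a sign $\sigma$ with conditional mean $\theta_{si}$.

*Proof.* By Lemma 1, there are stages with $z\prec y$ and $y\prec z$. Hence there are four decisions, which we call 1 to 4, and stages $x,w\notin\{y,z\}$ as in the table. Decisions 2 and 3 may coincide, and so may $x$ and $w$.

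| Decision | Observes | Does not observe |
|---|---|---|
| 1 | $x,z$ | $y$ |
| 2 | $y,z$ | $x$ |
| 3 | $y,z$ | $w$ |
| 4 | $y,w$ | $z$ |

Place $Y=(s,i,\sigma)$ at stage $y$ and a uniform $Z\in[n]$ at stage $z$. Place independent copies $X$ and $W$ of $(P,\omega)$ at stages $x$ and $w$. If $x=w$, that stage carries both. All other stages are constant, and all other decisions are ignored.

Decision 1 is a writer using $X$, and decision 2 opens its string at $s$, obtaining $\tilde t$. Decision 4 is a writer using $W$, and decision 3 opens its string at $\pi_{i,1}(Z),\ldots,\pi_{i,q}(Z)$, obtaining $\tilde T_1,\ldots,\tilde T_q$. This needs only a universal number $K_0$ of actions. Any extra actions duplicate existing ones.

Let $\Pi$ be the sum of the $q+1$ opening penalties and the indicator that check $(i,Z)$ fails on the opened bits. Define

$$g=(C_1+8)\,\Pi-4\sigma\,\mathbf 1\{Z\in R_2\}\,\tilde T_1,\qquad h=\tfrac12+\delta g.$$

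Since $|g|\le C\sqrt n$, some $\delta\ge1/(C\sqrt n)$ keeps $h$ in $[0,1]$.

First consider a policy in which decisions 1 and 2 ignore $W$, and decisions 3 and 4 ignore $X$. Conditionally on $Z$, decision 1 determines a string $\tau_Z$ by Lemma 7. Conditionally on $Y$, decision 4 determines a string $T_Y$. Put $t_s(Z)=\tau_Z(s)$, and let $(v_{si})_{i\le m}$ be the message that Lemma 8(b) assigns to $t_s$. The array $v$ depends only on the rule of decision 1.

By Lemma 7(a), the probability that some opened bit differs from its committed value is at most the expected sum of the opening penalties. It follows that

$$\mathbb P(\tilde T_1\ne T_Y(Z))\le\mathbb E\Pi,\qquad\mathbb E\,\mathrm{rej}_i(t_s,T_Y)\le\mathbb E\Pi.$$

Lemma 8(b) now gives

$$\mathbb E\big[4\cdot\mathbf 1\{Z\in R_2\}\,|\tilde T_1-v_{si}|\big]\le(8+C_1)\,\mathbb E\Pi.$$

Hence $\mathbb Eg\ge-\mathbb E[\sigma v_{si}]=-\langle\theta,v\rangle$.

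For a general policy, draw independent copies $X'$ and $W'$. Give $W'$ to decisions 1 and 2 in place of $W$, and give $X'$ to decisions 3 and 4 in place of $X$. The expected cost is unchanged, for three reasons.

- The penalty between decisions 1 and 2 involves $W$ only through their actions.
- The penalties between decisions 3 and 4 involve $X$ only through their actions.
- The other terms involve only $Y$, $Z$ and the actions of decisions 2 and 3, which do not observe $X$ and $W$, respectively.

For fixed $(X',W')$, the policy has the restricted form already treated. Averaging the resulting arrays $v$ proves (a).

For (b), apply Lemma 8(a) to each row of $v$, and use Lemma 7(b) for every commitment and opening. Then $\mathbb E\Pi=0$, and $\tilde T_1=v_{si}$ whenever $Z\in R_2$. □

### 5.4 Statistical Lower Bounds

*Proof of Theorem 6.* Choose the smallest admissible $n$ with $r\ge2N$. Then $n\le\sqrt N\log^CN$, so $\delta\ge N^{-1/4}\log^{-C}N$. Let $A^\circ$ be the policy in Lemma 9(b) with $v\equiv1$, and write $u^-=\max(-u,0)$. Lemma 9 gives

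$$\mu^*=\frac12-\frac\delta r\sum_{s,i}|\theta_{si}|,\qquad G(A^\circ)=\frac{2\delta}r\sum_{s,i}\theta_{si}^-.\tag{5}$$

For (b), draw $\theta$ uniformly from $\{\pm1\}^r$. At most $N$ indices occur in the data, and all other entries have conditional mean zero. Thus $\mathbb E\langle\theta,\bar v\rangle\le N/r\le1/2$, and $\mathbb E\,G(\hat A)\ge\delta/2$.

For (a) and (c), we match moments (Lepski, Nemirovski, and Spokoiny 1999) using Chebyshev polynomials, as in Wu and Yang (2019). Put $M=\lceil\log r\rceil$ and $\eta=M^{-2}$. Take the nodes $u_j=(1-\cos(j\pi/M))/2$ for $0\le j\le M$. Lagrange interpolation gives weights $\lambda_j$, of sign $(-1)^j$, such that

$$f(-\eta)=\sum_{j=0}^M\lambda_jf(u_j)$$

for every polynomial $f$ of degree at most $M$. Taking $f=1$ gives $\sum_j\lambda_j=1$. Taking the Chebyshev polynomial of degree $M$ in $1-2u$ gives

$$\sum_j|\lambda_j|=\cosh\big(M\operatorname{arccosh}(1+2\eta)\big)\le\cosh2<4.$$

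So $\Lambda=\sum_j\lambda_j^+=1+\sum_j\lambda_j^-$ lies in $[1,5/2]$.

Let $\nu_0$ put mass $\lambda_j^+/\Lambda$ at $u_j$. Let $\nu_1$ put mass $\lambda_j^-/\Lambda$ at $u_j$ and mass $1/\Lambda\ge2/5$ at $-\eta$. These probability measures have the same first $M$ moments. Draw the entries of $\theta$ independently, either all from $\nu_0$ or all from $\nu_1$.

Some index occurs more than $M$ times in the data with probability at most $r/(M+1)!=o(1)$. Otherwise the likelihood has degree at most $M$ in each entry of $\theta$, and its averages under the two priors agree. The two laws of the data are therefore at total variation distance $o(1)$.

Under $\nu_0$, equation (5) gives $G(A^\circ)=0$. Under $\nu_1$, it gives $G(A^\circ)\ge0.6\,\delta\eta$ with probability $1-o(1)$. A valid bound $U$ must then be at least $0.6\,\delta\eta$ with probability at least $1-\alpha-o(1)$ under $\nu_1$, and hence also under $\nu_0$. This proves (c).

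Finally, $\mu(A^\circ)=\frac12-\delta\langle\theta,1\rangle$ has the same mean under both priors, and its standard deviation is at most $\delta/\sqrt r=o(\delta\eta)$. Since $\mu^*=\mu(A^\circ)-G(A^\circ)$, the two priors place $\mu^*$, with probability $1-o(1)$, in sets at distance at least $\delta\eta/2$. Under one of them, any estimator errs by at least $\delta\eta/4$ with probability at least $1/2-o(1)$. Choosing $C$ so that $\varepsilon_N\le\delta\eta/4$ completes the proof. □
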